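\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\HH}{{\mathscr H}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nS}[1]{\Vert #1\Vert_{\rm S}}
\newcommand{\nO}[1]{\Vert #1\Vert_{\rm O}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Recovery of Common Components in High-Dimensional Functional Time Series with Infinite-Dimensional Factors}
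\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

We study how accurately the common component of $N$ functional time series of length $T$ can be recovered when the latent factors are infinite-dimensional and the loadings are uniformly bounded operators. The curves are fully observed and the sample eigenvalues of the factors are $O(k^{-\alpha})$. The idiosyncratic components are Gaussian and weakly dependent, with unknown covariance operators whose eigenvalues are $O(j^{-\beta})$. For all $\alpha,\beta>1$ we determine the minimax mean squared error up to constants: it is $N^{-\alpha/(\alpha+1)}$ plus a term in $T$ with three polynomial regimes. Principal component analysis (PCA) of the panel misses this rate by a polynomial factor. Whenever the factor strengths have exact order $k^{-\alpha}$ and the noise is non-degenerate, its error is at least of order $(N\wedge T)^{-(\alpha-1)/\alpha}$, however many components are kept. We propose a bandwise PCA that uses neither $\alpha$ nor $\beta$. For $\log N=o(T)$ it is rate optimal if $\beta\leq\alpha$ or $\alpha>(1+\sqrt5)/2$. If $\alpha<\beta$ and $\alpha<(1+\sqrt5)/2$, the minimax rate is attained by convex programmes tuned to the model class. When also $N\geq T$ and $\log N=o(T)$, it is attained by no estimator that is optimal throughout the first region, and bandwise PCA has the best rate among such estimators.

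\medskip
\noindent{\em Keywords}: Adaptation, common component, functional factor model, functional time series, high dimensionality, minimax rate, PCA.

\section{Introduction}\label{sec1}

Separating a large panel of time series into common and idiosyncratic parts is the first step of factor analysis. Forecasts are built from the fitted common part, and large covariance matrices are estimated by thresholding the covariances of what remains \citep{BN02,FLM13}. The same step is needed when each observation is a curve, such as the intraday return path of a stock or the mortality curve of a region.

Several factor models are available for such panels. \cite{TNH23} combine finitely many real-valued factors with functional loadings, whereas \cite{GQW21} combine functional factors with real-valued loadings. \cite{LLSX24} introduce a fully functional model, in which functional factors act through linear operators and different series may have different domains. They regard direct estimation of the factors and operators as infeasible. They therefore approximate the factors by a sieve of $q$ real-valued variables and apply principal component analysis (PCA) to the whole panel. This reduction is also discussed by \cite{LQW23} and is used for forecasting by \cite{SJ26}. Its theory treats all $q$ sieve factors as strong. A random function with finite variance, however, has summable eigenvalues, so an infinite-dimensional factor contains components of arbitrarily small strength.

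The aim of this paper is to find the best possible accuracy for the common component in the fully functional model, and to decide whether the sieve reduction loses anything. We assume that the loading operators are uniformly bounded and that the sample eigenvalues of the factors are $O(k^{-\alpha})$. The idiosyncratic curves are Gaussian, weakly dependent over subjects and time, and have eigenvalues $O(j^{-\beta})$. Here $\alpha,\beta>1$. No eigenfunction is known, and neither an eigengap nor pervasiveness is required. The loss is the squared error averaged over subjects and time. We obtain three results.

First, the minimax risk has order $N^{-\alpha/(\alpha+1)}+r_T(\alpha,\beta)$, where
\begin{equation}\label{eq:rate}
r_T(\alpha,\beta)\asymp\left\{\begin{array}{ll}
T^{-\alpha/(\alpha+1)},& \beta>1+1/\alpha,\\
T^{-\alpha/(\alpha+1)}\log T,& \beta=1+1/\alpha,\\
T^{-(\alpha-1)/(\alpha+1-\beta)},& \beta<1+1/\alpha,\ \ \beta\leq\alpha,\\
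T^{-\alpha(\beta-1)/\beta},& \beta<1+1/\alpha,\ \ \beta>\alpha.
\end{array}\right.
\end{equation}
The term $r_T$ is unavoidable even with observed factors. Not knowing the factors, nor any of the $N$ idiosyncratic covariance operators, thus adds only $N^{-\alpha/(\alpha+1)}$.

Second, sieve PCA is polynomially suboptimal for every $(\alpha,\beta)$, and not only in the worst case. In every large panel with factor strengths of exact order $k^{-\alpha}$ and non-degenerate noise, its error is at least of order $(N\wedge T)^{-(\alpha-1)/\alpha}$ with high probability, simultaneously for all $q$. With Brownian factors and Brownian noise this is $(N\wedge T)^{-1/2}$, whereas the minimax rate is $(N\wedge T)^{-2/3}$.

Third, we describe what can be achieved without knowing $\alpha$ and $\beta$ when $\log N=o(T)$. We split each series into dyadic bands of its own principal components and run a separate panel PCA in each band. This {\em bandwise PCA} is rate optimal if $\beta\leq\alpha$ or if $\alpha$ exceeds the golden ratio $\varphi=(1+\sqrt5)/2$. On the line $\alpha=\varphi<\beta$ it loses at most a factor $\log T$. At each remaining point, its rate is the best available to any estimator that is optimal on the first region. For $N\geq T$ that rate is polynomially slower than the minimax rate, so full adaptation is impossible.

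Some earlier ideas are close to ours. \cite{GSY19} reduce each series to a few dynamic principal component scores and fit a factor model to each score. Later work avoids this two-stage approach because the first stage may discard information. Bandwise PCA is a version of it that keeps every direction and lets the number of factors vary between bands. In regression with observed inputs, \cite{JLBY22} regularise different output frequencies differently, using a known output basis. The rate $T^{-\alpha/(\alpha+1)}$ is familiar from kernel regression \citep{CD07}, and regression with functional responses is studied by \cite{CM13}, \cite{L15} and \cite{MMS22}. Within a band we use the standard analysis of singular value thresholding \citep{BSW11,C15}. Our second estimator follows the scheme of iteration with approximate projections \citep{HIS15} and uses the convex relaxation of projection matrices, as in \cite{VCLR13}. What is particular to the present problem is that the factors and the noise directions of every subject must be learned from the same curves. To our knowledge, no matching bounds have been published for it.

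Section \ref{sec2} describes the model and Section \ref{sec3} the estimators. Section \ref{sec4} gives the minimax theory, Section \ref{sec5} treats adaptation, and Section \ref{sec6} concludes. Appendices A and B contain the proofs, and Appendix C states the classical inequalities that they use. We write $\nO{\cdot}$, $\nS{\cdot}$ and $\Vert\cdot\Vert_\ast$ for the operator, Hilbert--Schmidt and nuclear norms, and $\langle\cdot,\cdot\rangle_{\rm S}$ for the Hilbert--Schmidt inner product. The $k$-th largest singular value and eigenvalue are $s_k(\cdot)$ and $\lambda_k(\cdot)$, and $\preceq$ is the positive semi-definite order. Projections are orthogonal, and a dyadic integer is one of $1,2,4,\ldots$. The letters $M$ and $c$ denote positive constants that do not depend on $N$, $T$ or the member of the model class. We write $x\asymp y$ if $cy\leq x\leq My$.

\section{Fully functional factor models}\label{sec2}

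Let $\HH_1,\ldots,\HH_N$ and $\HH_F$ be real, separable, infinite-dimensional Hilbert spaces, and let $N\geq1$ and $T\geq2$. We observe
\begin{equation}\label{eq:model}
X_{it}={\mathbf B}_iF_t+\eps_{it}=:\chi_{it}+\eps_{it}\in\HH_i,\qquad i=1,\ldots,N,\quad t=1,\ldots,T,
\end{equation}
where $F_t\in\HH_F$ is latent and ${\mathbf B}_i:\HH_F\to\HH_i$ is an unknown bounded operator. This is the model of \cite{LLSX24}, with their functional factors collected into one element of a product space. It contains the models of \cite{TNH23} and \cite{GQW21}.

It is convenient to treat arrays as operators. For an array $Y=(Y_{it})$ with $Y_{it}\in\HH_i$, define $Y_i:\RR^T\to\HH_i$ and $Y:\RR^T\to\HH_1\oplus\cdots\oplus\HH_N$ by
\[
Y_iv=T^{-1/2}\sum_{t=1}^Tv_tY_{it},\qquad Yv=N^{-1/2}(Y_1v,\ldots,Y_Nv).
\]
Then $Y_iY_i^\ast$ is the sample second-moment operator of subject $i$. The loss of an estimator $\overline\chi$ is
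\begin{equation}\label{eq:loss}
\nS{\overline\chi-\chi}^2=\frac1N\sum_{i=1}^N\nS{\overline\chi_i-\chi_i}^2=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\Vert\overline\chi_{it}-\chi_{it}\Vert^2.
\end{equation}
This is also the error of the residuals $X-\overline\chi$ as estimates of $\eps$. For a family $A=(A_i)$ of operators on the spaces $\HH_i$, we write $AY$ for the array with blocks $A_iY_i$. Define $F:\RR^T\to\HH_F$ in the same way as $Y_i$, so that $\chi_i={\mathbf B}_iF$. The sample eigenvalues of the factors are $\nu_k=s_k(F)^2$.

The sieve estimator of \cite{LLSX24} takes the $q$ leading eigenvectors of the $T\times T$ matrix $X^\ast X$ as factors and finds the loadings by least squares. If $\widetilde P_q$ is the projection onto these eigenvectors, the fitted common component is
\begin{equation}\label{eq:pca}
\widetilde\chi^{(q)}=X\widetilde P_q.
\end{equation}

\section{Estimation methodology}\label{sec3}

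We first explain informally why one cut-off $q$ is wasteful. Consider the directions in $\HH_i$ with noise ranks $J,\ldots,2J-1$. They carry noise variance of order $J^{1-\beta}$, so fitting $K$ loadings there costs about $KJ^{1-\beta}/T$. Since ${\mathbf B}_i$ is bounded, omitting all further factors in these $J$ directions costs at most a multiple of $\nu_{K+1}+\cdots+\nu_{K+J}$. The best $K$ therefore depends on $J$. With a single cut-off, each retained factor is charged the whole noise variance, and the bias is the whole tail $\sum_{k>q}\nu_k$.

\subsection{Bandwise PCA}\label{sec3.1}

Fix a constant $m\geq1$. Let $J_0$ be the largest dyadic integer not exceeding $1\vee(T/m)$, and let ${\cal J}=\{1,2,4,\ldots,J_0\}$.

\begin{description}
\item \textsc{Step 1}: Compute the eigenvalues $\widehat g_{i1}\geq\widehat g_{i2}\geq\cdots$ and orthonormal eigenfunctions of $X_iX_i^\ast$. For $J\in{\cal J}$ with $J<J_0$, let $\widehat\Pi_{iJ}$ be the projection onto eigenfunctions $J,\ldots,2J-1$. Put $\widehat\Pi_{iJ_0}=I-\sum_{J<J_0}\widehat\Pi_{iJ}$ and $\widehat\Pi_J=(\widehat\Pi_{iJ})_{i\leq N}$.

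\item \textsc{Step 2}: Set
\[
\widehat d_{iJ}=\widehat g_{iJ}+\frac1J\sum_{j>J}\widehat g_{ij},\qquad \widehat\tau_J^2=m\left(\frac JT+\frac1N\right)\max_{1\leq i\leq N}\widehat d_{iJ}.
\]

\item \textsc{Step 3}: Let ${\cal T}_\tau(Y)$ keep the terms in the singular value decomposition of $Y$ whose singular values exceed $\tau$. Define
\begin{equation}\label{eq:band}
\widehat\chi=\sum_{J\in{\cal J}}{\cal T}_{\widehat\tau_J}\big(\widehat\Pi_JX\big).
\end{equation}
\end{description}

This requires $N+O(\log T)$ eigendecompositions of $T\times T$ matrices. It uses no sample splitting, no factor number and no smoothness parameter.

\subsection{Alternating convex programmes}\label{sec3.2}

When the factors are much rougher than the noise, the eigenfunctions of $X_iX_i^\ast$ need not locate the noise well. Our second estimator covers this case. It uses $\alpha$, $\beta$ and the constant $a$ of Assumption \ref{ass3} below. Let $J_1$ be the smallest dyadic integer with $J_1\geq T$, let ${\cal D}=\{1,2,4,\ldots,J_1\}$, and put
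\begin{equation}\label{eq:tJ}
t_J=J^{1-\beta}/T+J^{-\beta}/N,\qquad \tau_J^2=m\,t_J.
\end{equation}
Define a seminorm on arrays by
\begin{equation}\label{eq:w}
w(D)=\sup\sum_{J\in{\cal D}}\tau_J\big\Vert\Pi_J^{1/2}D\big\Vert_\ast.
\end{equation}
The supremum is over families $\Pi_J=(\Pi_{iJ})_{i\leq N}$ with $\Pi_{iJ}\succeq0$, $\tr\Pi_{iJ}\leq J$ and $\sum_{J}\Pi_{iJ}\preceq I$. Thus $w$ allows for every possible position of the noise bands. Let ${\mathscr V}_i$ be the span of $X_{i1},\ldots,X_{iT}$. Starting from $\chi^{(0)}=0$, we obtain $\chi^{(l+1)}$ from $\chi^{(l)}$ as follows.

\begin{description}
\item \textsc{Step A}: Put $Y=\chi^{(l)}+\widehat D$, where
\[
\widehat D=\argmin_D\Big\{\tfrac12\nS{X-\chi^{(l)}-D}^2+w(D)\Big\}.
\]

\item \textsc{Step B}: Minimise $N^{-1}\sum_i\tr Z_i$ over operators $Z_i\succeq0$ supported on ${\mathscr V}_i$ and $T\times T$ matrices $Q_k$, subject to
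\begin{equation}\label{eq:sdp}
0\preceq Q_k\preceq I,\qquad \tr(I-Q_k)\leq k-1,\qquad Y_iQ_kY_i^\ast\preceq2ak^{-\alpha}I+Z_i
\end{equation}
for all $k\in{\cal D}$ and $i\leq N$.

\item \textsc{Step C}: For $k\in{\cal D}$, let $P_k$ be the projection onto the span of all eigenvectors of $Q_1,Q_2,Q_4,\ldots,Q_k$ with eigenvalue below $1/2$. Put $P_{2J_1}=I$. With ${\bf 1}\{Z_i<x\}$ denoting a spectral projection of $Z_i$, set
\begin{equation}\label{eq:round}
\chi_i^{(l+1)}=\sum_{k\in{\cal D}}{\bf 1}\{Z_i<ak^{-\alpha}\}\,Y_i(P_{2k}-P_k).
\end{equation}
\end{description}

The estimator is $\check\chi=\chi^{(l)}$ with $l=\lceil\log_2T\rceil$. Step A removes noise, and Steps B and C restore the factor structure.

Both programmes are convex and finite-dimensional. Indeed, $\Vert\Pi_J^{1/2}D\Vert_\ast=\tr\{(D^\ast\Pi_JD)^{1/2}\}$, and compressing $\Pi_{iJ}$ to ${\mathscr V}_i$ preserves the constraints in \eqref{eq:w}. Projecting each $D_i$ onto ${\mathscr V}_i$ therefore does not increase $w(D)$. By induction, the blocks $\widehat D_i$, $Y_i$ and $\chi_i^{(l)}$ all have range in ${\mathscr V}_i$. Non-unique eigenvectors and minimisers are selected measurably.

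\section{Large sample theory}\label{sec4}

We state the conditions first, and then the upper and lower bounds.

\subsection{Regularity conditions}\label{sec4.1}

\begin{assumption}\label{ass1}
The loadings and factors are non-random, and $\max_{i}\nO{{\mathbf B}_i}\leq1$.
\end{assumption}

\begin{assumption}\label{ass2}
The $\eps_{it}$ are jointly Gaussian with mean zero. Let $C_i=\E[\eps_i\eps_i^\ast]$ be the covariance operator of $\eps_{it}$ averaged over $t$. There is $\kappa\geq1$ such that, for all $h_{it}\in\HH_i$,
\begin{equation}\label{eq:dep}
{\sf Var}\Big(\sum_{i,t}\langle h_{it},\eps_{it}\rangle\Big)\leq\kappa\sum_{i,t}\langle h_{it},C_ih_{it}\rangle.
\end{equation}
\end{assumption}

\begin{assumption}\label{ass3}
There are $\alpha,\beta>1$ and $a,b>0$ such that $\nu_k\leq ak^{-\alpha}$ and $\lambda_j(C_i)\leq bj^{-\beta}$ for all $k$, $j$ and $i$.
\end{assumption}

We fix $a$, $b$ and $\kappa$, and write ${\cal P}(\alpha,\beta)$ for the class of models satisfying Assumptions \ref{ass1}--\ref{ass3}. The maximal risk of an estimator is
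\[
{\cal R}(\overline\chi;\alpha,\beta)=\sup_{{\cal P}(\alpha,\beta)}\E\nS{\overline\chi-\chi}^2.
\]
Unless stated otherwise, constants may depend on $\alpha,\beta,a,b,\kappa$ and $m$.

\begin{remark}\label{re1}
The bound on the loadings is that of \cite{LLSX24} after rescaling. Random factors independent of $\eps$ are handled by conditioning, so their dynamics are unrestricted. For example, let $\{F_t\}$ be a zero-mean stationary Gaussian process that satisfies \eqref{eq:dep} as a panel with one subject and has covariance eigenvalues of exact order $k^{-\alpha}$. Apply Lemma \ref{le:marg} to this process. With probability at least $1-Me^{-cT}$ it gives $\nu_k\asymp k^{-\alpha}$ for $k\leq cT$, and hence $\nu_k\leq Mk^{-\alpha}$ for all $k$.

Condition \eqref{eq:dep} holds with $\kappa=1$ for noise that is independent over $i$ and i.i.d.\ over $t$. For stationary noise it holds if, for each $(i,t)$, the largest canonical correlations between $\eps_{it}$ and $\eps_{js}$ sum over $(j,s)$ to at most $\kappa$. This covers i.i.d.\ vectors of curves whose covariance matrix has at most $\kappa$ non-zero blocks in each row. The condition is stronger than a bound on the operator norm of that matrix.
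\end{remark}

\subsection{Convergence properties}\label{sec4.2}

We begin with a bound for bandwise PCA that holds for arbitrary spectra. Let $g_{i1}\geq g_{i2}\geq\cdots$ be the eigenvalues of $G_i=\E[X_iX_i^\ast]=\chi_i\chi_i^\ast+C_i$, and put
\[
d_{iJ}=g_{iJ}+\frac1J\sum_{j>J}g_{ij},\qquad d_J=\max_{1\leq i\leq N}d_{iJ}.
\]

\begin{prop}\label{prop:oracle}
Let Assumptions \ref{ass1} and \ref{ass2} hold. There are $m_0$ and $c$, depending only on $\kappa$, such that for $T\geq m\geq m_0$, with probability at least $1-MNe^{-cT}$,
\begin{equation}\label{eq:oracle}
\nS{\widehat\chi-\chi}^2\leq M\sum_{J\in{\cal J}}\min_{K\geq0}\left\{Kd_J\left(\frac JT+\frac1N\right)+\sum_{k=K+1}^{K+J}\nu_k\right\}.
\end{equation}
Here $K$ is an integer and $M$ depends only on $\kappa$ and $m$.
\end{prop}

\begin{remark}
Suppose that Assumption \ref{ass3} holds and that there is a fixed number $q$ of real-valued factors. Taking $K=q$ in \eqref{eq:oracle} gives the classical order $N^{-1}+T^{-1}$. Bandwise PCA therefore keeps the usual rate in the finite-dimensional model.
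\end{remark}

For polynomial spectra, let $J_\ast=T^{1/(\alpha+1-\beta)}$ if $\beta\leq\alpha$ and $J_\ast=T^{\alpha/\beta}$ if $\beta>\alpha$. Define
\begin{align}
r_T(\alpha,\beta)&=T^{-\alpha/(\alpha+1)}\sum_{1\leq j\leq J_\ast}j^{-\alpha\beta/(\alpha+1)},\label{eq:rT}\\
r_{N,T}(\alpha,\beta)&=N^{-\alpha/(\alpha+1)}+r_T(\alpha,\beta).\notag
\end{align}
Evaluating the sum in \eqref{eq:rT} gives \eqref{eq:rate}.

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta>1$.

(i) If $m\geq m_0$ and $\log N\leq cT$, where $c$ depends only on $\kappa$, then
\[
{\cal R}(\widehat\chi;\alpha,\beta)\leq M\,r_{N,T}(\alpha,\alpha\wedge\beta).
\]

(ii) If $\beta>\alpha$ and $m\geq m_1$, where $m_1$ depends only on $\kappa$, $b$ and $\beta$, then for all $N$ and $T$,
\[
{\cal R}(\check\chi;\alpha,\beta)\leq M\,r_{N,T}(\alpha,\beta).
\]
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{thm:minimax}
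For all $\alpha,\beta>1$, $a,b>0$ and $\kappa\geq1$, uniformly over $N\geq1$ and $T\geq2$,
\[
\inf_{\overline\chi}{\cal R}(\overline\chi;\alpha,\beta)\asymp r_{N,T}(\alpha,\beta),
\]
where the infimum is over all estimators.
\end{theorem}

\begin{remark}\label{re3}
The lower bound uses noise that is independent over $i$ and i.i.d.\ over $t$. Its loadings have finite rank, so on spaces of square-integrable functions they are integral operators. The term $r_T$ is obtained with known factors and known $C_i$. It also persists under pervasiveness. Replacing ${\mathbf B}_i$ in the proof by $f\mapsto2^{-1/2}({\mathbf B}_if,f)$ gives ${\mathbf B}_i^\ast{\mathbf B}_i\succeq I/2$ and reveals only the factors. The bound $N^{-\alpha/(\alpha+1)}$ uses factors that affect groups of subjects, and we do not claim that it is sharp under pervasiveness.
\end{remark}

We next compare these rates with the sieve estimator \eqref{eq:pca}. The number $s_k(\chi)^2$ is the average variance per subject explained by the $k$-th factor, that is, its strength.

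\begin{theorem}\label{thm:pca}
Let Assumptions \ref{ass1}--\ref{ass3} hold and put $n=N\wedge T$. Suppose that, for a constant $c_1>0$,
\begin{equation}\label{eq:nondeg}
s_k(\chi)^2\geq c_1k^{-\alpha}\ \ \mbox{for all}\ k\leq c_1n,\qquad \min_{1\leq i\leq N}\lambda_1(C_i)\geq c_1.
\end{equation}
There are $c$ and $M$, depending also on $c_1$, such that for $n\geq M$ the following hold with probability at least $1-Me^{-cT}$.

(i) We have $\min_{0\leq q\leq T}\nS{\widetilde\chi^{(q)}-\chi}^2\geq c\,n^{-(\alpha-1)/\alpha}$.

(ii) If, in addition, the $\eps_{it}$ are independent over $i$ and i.i.d.\ over $t$, and $N\geq MT$, then $\inf_{H\in\RR^{T\times T}}\nS{XH-\chi}^2\geq c\,T^{-(\alpha-1)/\alpha}$.
\end{theorem}

\begin{remark}
Every exponent in \eqref{eq:rate} is strictly larger than $(\alpha-1)/\alpha$. No rule for choosing $q$ can therefore make sieve PCA rate optimal. By Remark \ref{re1}, the first condition in \eqref{eq:nondeg} holds with high probability for the Gaussian factors described there whenever $N^{-1}\sum_i{\mathbf B}_i^\ast{\mathbf B}_i\succeq cI$. An example is $X_{it}=F_t+\eps_{it}$ with independent Brownian motions, for which $\alpha=\beta=2$.

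In part (ii), $H$ may depend on the data and on the true model. It covers every shrinkage of the singular values of $X$. It also covers least squares or ridge regression of all curves on a common set of real-valued factors with a common penalty, even if the true factors are used. The loss comes from applying the same temporal filter in all directions of the function spaces.
\end{remark}

\section{Adaptation to unknown smoothness}\label{sec5}

In applications $\alpha$ and $\beta$ are unknown. The estimator $\widehat\chi$ needs only an upper bound on $\kappa$, whereas $\check\chi$ is tuned to the class. The following theorem shows that this difference cannot be removed. Recall that $\varphi=(1+\sqrt5)/2$ solves $\alpha=1+1/\alpha$, and let
\[
{\cal A}=\{(\alpha,\beta)\in(1,\infty)^2:\ \beta\leq\alpha\ \mbox{ or }\ \alpha>\varphi\}.
\]

\begin{theorem}\label{thm:adapt}
Let $T\to\infty$ with $\log N=o(T)$, and fix $m\geq m_0$.

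(i) For every $(\alpha,\beta)\in{\cal A}$ we have ${\cal R}(\widehat\chi;\alpha,\beta)\asymp r_{N,T}(\alpha,\beta)$. If $\alpha=\varphi<\beta$, then ${\cal R}(\widehat\chi;\alpha,\beta)=O(r_{N,T}(\alpha,\beta)\log T)$.

(ii) Let $1<\alpha<\varphi$ and $\beta>\alpha$. Suppose that an estimator $\overline\chi$ satisfies ${\cal R}(\overline\chi;\alpha',\alpha)=O(r_{N,T}(\alpha',\alpha))$ for at least one $\alpha'>\alpha$. Then, for all large $T$,
\begin{equation}\label{eq:adapt}
{\cal R}(\overline\chi;\alpha,\beta)\geq c\left(N^{-\alpha/(\alpha+1)}+T^{1-\alpha}\right).
\end{equation}
The estimator $\widehat\chi$ attains the order in \eqref{eq:adapt}. If $N\geq T$, this order exceeds $r_{N,T}(\alpha,\beta)$ by a positive power of $T$.
\end{theorem}

\begin{remark}
The point $(\alpha',\alpha)$ in part (ii) lies in ${\cal A}$. Hence, away from the line $\alpha=\varphi<\beta$, no estimator that is optimal throughout ${\cal A}$ has a better rate than bandwise PCA at any point. The obstruction is a panel of variance of order $T^{1-\alpha}$ that can be read either as pure noise or as a noiseless model with $T$ weak factors. This variance is of larger order than $T^{-\alpha/(\alpha+1)}$ exactly when $\alpha<\varphi$.
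\end{remark}

\section{Conclusion}\label{sec6}

We have determined the minimax rate for the common component of the fully functional factor model with bounded loadings, polynomially decaying spectra and weakly dependent Gaussian noise. PCA with a single sieve dimension is polynomially slower. Bandwise PCA attains the minimax rate without knowing the spectra when $(\alpha,\beta)\in{\cal A}$ and $\log N=o(T)$. Elsewhere it has the best rate compatible with that property, up to a possible logarithm when $\alpha=\varphi$. The results concern the average loss and fully observed curves. Bounds that are uniform over subjects, heavy tails, discretely sampled curves and the numerical calibration of $m$ are not treated here.

\appendix
\section{Proofs of the main results}

The proofs use the lemmas of Appendix B.

\begin{proof}[\bf Proof of Proposition \ref{prop:oracle}]
Take $m_0\geq1/c_0$, with $c_0$ as in Lemma \ref{le:marg}. By a union bound, the conclusions of that lemma hold for all $i$ and all $J\in{\cal J}$ with probability at least $1-MNe^{-cT}$. On this event, $\max_i\widehat d_{iJ}\asymp d_J$ and $\nO{\widehat\Pi_{iJ}G_i^{1/2}}^2\leq Md_J$, with constants depending only on $\kappa$.

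We first bound the noise in the estimated bands. If $d_J=0$, then $\widehat\Pi_J\eps=0$, because $\eps_{it}$ lies almost surely in the closed range of $G_i^{1/2}$. Otherwise define the non-random operators $A_i=d_J^{1/2}(G_i+d_JI)^{-1/2}$. Then
\[
\nO{\widehat\Pi_{iJ}A_i^{-1}}^2\leq d_J^{-1}\nO{\widehat\Pi_{iJ}G_i^{1/2}}^2+1\leq M,
\]
so $\nO{\widehat\Pi_J\eps}\leq M\nO{A\eps}$. Moreover, $A_iC_iA_i\preceq A_iG_iA_i$, and the $j$-th eigenvalue of the latter is at most $d_J\wedge g_{ij}$. Hence $\nO{A_iC_iA_i}\leq d_J$ and $\tr(A_iC_iA_i)\leq2Jd_J$. By Lemma \ref{le:op}, outside a further event of probability at most $2|{\cal J}|e^{-T}$,
\[
\nO{\widehat\Pi_J\eps}^2\leq Md_J\left(\frac JT+\frac1N\right)\qquad\mbox{for all }J\in{\cal J}.
\]
The constant depends only on $\kappa$. The right side is therefore at most $\widehat\tau_J^2/4$ if $m_0$ is large enough.

The $J$-th term of \eqref{eq:band} has its range within that of $\widehat\Pi_J$, so the errors in different bands are orthogonal. Lemma \ref{le:svt} gives
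\begin{equation}\label{eq:A1}
\nS{\widehat\chi-\chi}^2\leq64\sum_{J\in{\cal J}}\min_{K\geq0}\Big\{K\widehat\tau_J^2+\sum_{k>K}s_k(\widehat\Pi_J\chi)^2\Big\}.
\end{equation}
Let $P$ be the projection onto the first $K\wedge T$ right singular vectors of $F$. Then
\[
\sum_{k>K}s_k(\widehat\Pi_J\chi)^2\leq\frac1N\sum_{i=1}^N\nS{\widehat\Pi_{iJ}{\mathbf B}_iF(I-P)}^2.
\]
The $j$-th squared singular value of $\widehat\Pi_{iJ}{\mathbf B}_iF(I-P)$ is at most $\nu_{K+j}$. Its rank is at most $J$ if $J<J_0$, and at most $T\leq2mJ_0$ if $J=J_0$. Since $\nu_k$ is non-increasing, each summand is at most $\lceil2m\rceil\sum_{k=K+1}^{K+J}\nu_k$. Substitution in \eqref{eq:A1} proves \eqref{eq:oracle}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
(i) We have $\nS{\widehat\chi}\leq\nS{X}$, $\nS{\chi}\leq M$ and $\E\nS{\eps}^4\leq3(\E\nS{\eps}^2)^2\leq M$. Hence
\begin{equation}\label{eq:A2}
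\E\nS{\widehat\chi-\chi}^4\leq M.
\end{equation}
As $r_{N,T}\geq1/T$, this settles the case $T<m$.

Let $T\geq m$ and $\gamma=\alpha\wedge\beta$. Weyl's inequality gives $g_{i,2j-1}\leq\nu_j+\lambda_j(C_i)$, so $d_J\leq MJ^{-\gamma}$. For $x>0$, the choices $K=\lfloor(J/x)^{1/(\alpha+1)}\rfloor$ and $K=\lfloor x^{-1/\alpha}\rfloor$ show that
\[
\min_{K\geq0}\Big\{Kx+\sum_{k=K+1}^{K+J}k^{-\alpha}\Big\}\leq M\min\left\{J^{1/(\alpha+1)}x^{\alpha/(\alpha+1)},\ x^{(\alpha-1)/\alpha}\right\}.
\]
Take $x=J^{1-\gamma}/T+J^{-\gamma}/N$ and apply Lemma \ref{le:sum} with $\gamma$ in place of $\beta$. The right side of \eqref{eq:oracle} is then at most $Mr_{N,T}(\alpha,\gamma)$. By \eqref{eq:A2}, the exceptional event contributes at most $M(Ne^{-cT})^{1/2}$ to the risk. This is at most $M/T$ when $\log N\leq cT/2$.

\medskip
(ii) For $J\in{\cal D}$ with $J<J_1$, let $U_{iJ}$ be the projection onto eigenfunctions $J,\ldots,2J-1$ of $C_i$. Put $U_{iJ_1}=I-\sum_{J<J_1}U_{iJ}$. Each $U_{iJ}C_iU_{iJ}$ has norm at most $bJ^{-\beta}$ and trace at most $b\beta J^{1-\beta}/(\beta-1)$. If $m_1$ is large enough, Lemma \ref{le:op} shows that the event
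\[
{\cal E}=\{\nO{U_J\eps}\leq\tau_J\ \mbox{for all}\ J\in{\cal D}\}
\]
has probability at least $1-2|{\cal D}|e^{-T}$. On ${\cal E}$, every array $D$ satisfies
\begin{equation}\label{eq:dual}
|\langle D,\eps\rangle_{\rm S}|\leq\sum_{J\in{\cal D}}\tau_J\Vert U_JD\Vert_\ast\leq w(D).
\end{equation}
For the last inequality, replace $U_{iJ_1}$ by the projection onto the range of $U_{iJ_1}D_i$. This leaves $U_{iJ_1}D_i$ unchanged. The new projection has trace at most $T\leq J_1$, so the resulting family is admissible in \eqref{eq:w}.

Write $D^\circ=\chi-\chi^{(l)}$, so that $X-\chi^{(l)}=D^\circ+\eps$ and $Y-\chi=\widehat D-D^\circ$. Compare the objective of Step A at $\widehat D$ and at $D^\circ$. By \eqref{eq:dual},
\[
\tfrac12\nS{Y-\chi}^2\leq\langle\widehat D-D^\circ,\eps\rangle_{\rm S}+w(D^\circ)-w(\widehat D)\leq2w(D^\circ).
\]
Lemma \ref{le:proj} then gives $\nS{\chi^{(l+1)}-\chi}^2\leq80\,w(D^\circ)$.

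We now use the notion of compressibility defined before Lemma \ref{le:w}. The array $\chi$ is $a$-compressible. By Lemma \ref{le:proj}, every iterate is $(12\cdot8^\alpha a)$-compressible. Hence $D^\circ$ is $L$-compressible with $L$ independent of $l$. Lemma \ref{le:w} with $\eta=1/160$ shows that, on ${\cal E}$,
\[
\nS{\chi^{(l+1)}-\chi}^2\leq\tfrac12\nS{\chi^{(l)}-\chi}^2+Mr_{N,T}(\alpha,\beta).
\]
After $\lceil\log_2T\rceil$ iterations the error is at most $\nS{\chi}^2/T+2Mr_{N,T}(\alpha,\beta)$. Finally, an $L$-compressible array has $s_k^2\leq Lk^{-\alpha}$ for all $k$. The loss is therefore bounded by a constant, and the complement of ${\cal E}$ contributes at most $M/T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:minimax}]
{\em Upper bound.} For $\beta>\alpha$, use Theorem \ref{thm:upper}(ii). Let $\beta\leq\alpha$. The zero estimator suffices for bounded $T$, so we may assume that $\log(2T)\leq cT$. If $N\leq2T$, use Theorem \ref{thm:upper}(i). If $N>2T$, divide the subjects into groups with sizes between $T$ and $2T$, and compute $\widehat\chi$ within each group. Every group satisfies Assumptions \ref{ass1}--\ref{ass3}, so the risk is at most $M(T^{-\alpha/(\alpha+1)}+r_T)\leq2Mr_T$.

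\medskip
{\em Lower bound in $T$.} For dyadic $J\leq J_\ast$ put $K_J=\lceil(TJ^\beta)^{1/(\alpha+1)}\rceil$. Both definitions of $J_\ast$ give $J^{\alpha+1}\leq TJ^\beta\leq T^{\alpha+1}$, so $J\leq K_J\leq T$. Embed $\bigoplus_J\RR^{K_J}$ in $\HH_F$ and $\bigoplus_J\RR^J$ in each $\HH_i$. Fix any orthonormal basis of $\RR^T$ and use coordinates in that basis. Let the $J$-th component of $Fv$ be
\[
(c_2K_J^{-\alpha})^{1/2}(v_1,\ldots,v_{K_J}).
\]
Then $\nu_k=c_2\sum_{J:K_J\geq k}K_J^{-\alpha}$. The $K_J$ are within a factor two of an increasing geometric sequence, so $\nu_k\leq ak^{-\alpha}$ if $c_2$ is small.

Let the $\eps_{it}$ be independent, with independent $N(0,b(2J)^{-\beta})$ coordinates in block $J$. This block has eigenvalue ranks $J,\ldots,2J-1$, so the noise satisfies Assumptions \ref{ass2} and \ref{ass3}. Draw the loadings as
\[
{\mathbf B}_i=\bigoplus_Jc_3K_J^{-1/2}W_{iJ},\qquad c_3\leq1/6,
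\]
where the $W_{iJ}$ are independent with the laws ${\cal W}(J,K_J)$ of Lemma \ref{le:prior}. Every draw has $\nO{{\mathbf B}_i}\leq1$.

The first $K_J$ columns of block $J$ of $X_i$ form the matrix $\theta_JW_{iJ}+\sigma_J\Xi_{iJ}$. Here $\Xi_{iJ}$ has independent standard normal entries, and
\[
\theta_J^2=c_2c_3^2K_J^{-\alpha-1},\qquad\sigma_J^2=b(2J)^{-\beta}/T.
\]
All other data are independent of $(W_{iJ},\Xi_{iJ})$. Since $K_J^{\alpha+1}\geq TJ^\beta$, we have $\theta_J^2\leq\sigma_J^2/2$ if $c_3$ is small. By Lemma \ref{le:prior}, the Bayes risk is at least
\[
\frac14\sum_J\theta_J^2JK_J\geq c\,T^{-\alpha/(\alpha+1)}\sum_JJ^{1-\alpha\beta/(\alpha+1)}\geq c\,r_T(\alpha,\beta),
\]
where the sums run over dyadic $J\leq J_\ast$.

\medskip
{\em Lower bound in $N$.} If $N\geq T$, then $N^{-\alpha/(\alpha+1)}\leq r_T$ and nothing remains to prove. Let $N<T$. Put $K=\lceil N^{1/(\alpha+1)}\rceil\leq N$ and $n_0=\lfloor N/K\rfloor\geq N/(2K)$. Choose $K$ disjoint groups of $n_0$ subjects and unit vectors $u_i\in\HH_i$. Embed $\RR^K$ in $\HH_F$. Set ${\mathbf B}_if=f_ku_i$ for subjects in group $k$, and ${\mathbf B}_i=0$ for the other subjects. Let $\eps_{it}$ be independent $N(0,b)$ multiples of $u_i$.

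Draw $F=\theta W$ with $W\sim{\cal W}(K,T)$, $\theta^2=c_4K^{-\alpha}/T$ and $c_4=(a/36)\wedge(b/2)$. Then $F$ has rank at most $K$ and $\nO{F}^2\leq aK^{-\alpha}$, so Assumption \ref{ass3} holds. The group averages are sufficient. They form the matrix $\theta W+\sigma\Xi$, where
\[
\sigma^2=\frac b{Tn_0}\geq\frac{bK}{NT}\geq2\theta^2.
\]
Each row of $F$ enters the loss with weight $n_0/N$. By Lemma \ref{le:prior}, the Bayes risk is at least $(n_0/N)\theta^2KT/4\geq c_4K^{-\alpha}/8\geq cN^{-\alpha/(\alpha+1)}$.

Both priors are supported on ${\cal P}(\alpha,\beta)$, so the larger of the two Bayes risks bounds the minimax risk from below.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:pca}]
(i) Let $A_i$ be $\lambda_1(C_i)^{-1/2}$ times the projection onto a leading eigenfunction of $C_i$. Then $A\eps$ has rank at most $n$ and $\E\nS{A\eps}^2=1$. Apply Lemma \ref{le:op}, and apply Proposition \ref{prop:conc} with $s^2=\kappa/(NT)$. With the stated probability, $\nO{A\eps}^2\leq M_1/n$ and $\nS{A\eps}^2\geq1/2$, where $M_1$ depends only on $\kappa$. It follows that $1/2\leq jM_1/n+ns_j(A\eps)^2$ for every $j$. As $\nO{A_i}^2\leq1/c_1$, we obtain
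\[
s_j(\eps)\geq4y\quad\mbox{for }j\leq n/(4M_1),\qquad\mbox{where }y^2=c_1/(64n).
\]

Let $k_0$ be the smallest positive integer with $ak_0^{-\alpha}\leq y^2$. Then $k_0\asymp n^{1/\alpha}$, so $4k_0\leq\min\{c_1n,n/(4M_1)\}$ for large $n$. Since $\chi^\ast\chi\preceq F^\ast F$, for $k_0\leq k\leq2k_0$ we have
\[
s_k(\chi)\leq y,\qquad s_k(X)\geq s_{2k-1}(\eps)-s_k(\chi)\geq3y.
\]
The singular values of $\widetilde\chi^{(q)}$ are $s_1(X),\ldots,s_q(X)$, followed by zeros. If $q\geq2k_0$, Mirsky's inequality gives $\nS{\widetilde\chi^{(q)}-\chi}^2\geq4k_0y^2$. If $q<2k_0$, it gives
\[
\nS{\widetilde\chi^{(q)}-\chi}^2\geq\sum_{k=2k_0}^{4k_0}s_k(\chi)^2\geq2k_0c_1(4k_0)^{-\alpha}.
\]
Both bounds have order $n^{-(\alpha-1)/\alpha}$.

\medskip
(ii) Let $\Pi$ be the projection onto the orthogonal complement of the range of $\chi$, which has codimension at most $T$. For every unit vector $v\in\RR^T$, the element $\eps v$ has covariance $(NT)^{-1}{\rm diag}(C_1,\ldots,C_N)$. Thus $\mu^2=\E\Vert\Pi\eps v\Vert^2$ does not depend on $v$. For $N\geq MT$ it satisfies
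\[
\mu^2\geq\frac{Nc_1-Tb}{NT}\geq\frac{c_1}{2T}.
\]
Apply Proposition \ref{prop:conc} with $s^2=b/(NT)$ and $x=3\sqrt T$ at each point of a $1/4$-net. The deviations from $\mu$ are at most $4(b/N)^{1/2}\leq\mu/8$. By \eqref{eq:net} and Lemma \ref{le:op}, with probability at least $1-4e^{-T}$,
\[
\Vert\Pi\eps v\Vert\geq cT^{-1/2}\Vert v\Vert\quad\mbox{and}\quad\Vert\eps v\Vert\leq MT^{-1/2}\Vert v\Vert\qquad\mbox{for all }v\in\RR^T.
\]

Let $e_1,\ldots,e_T$ be right singular vectors of $\chi$. Fix $k$ and $v$, and write $\rho=\Vert Xv-\chi e_k\Vert$. Because $\Pi(Xv-\chi e_k)=\Pi\eps v$, we have $T^{-1/2}\Vert v\Vert\leq M\rho$. Hence $\Vert\chi(v-e_k)\Vert\leq\rho+\Vert\eps v\Vert\leq M\rho$. Combining these bounds,
\[
M\rho\geq s_k(\chi)\,|1-\langle v,e_k\rangle|+T^{-1/2}|\langle v,e_k\rangle|\geq s_k(\chi)\wedge T^{-1/2}.
\]
Take $v=He_k$, square, and sum over $k\leq T^{1/\alpha}$. By \eqref{eq:nondeg}, this gives $\nS{XH-\chi}^2\geq cT^{1/\alpha-1}$ for every $H$.
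\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:adapt}]
(i) By Theorems \ref{thm:upper}(i) and \ref{thm:minimax}, it is enough to compare $r_T(\alpha,\alpha\wedge\beta)$ with $r_T(\alpha,\beta)$. They coincide if $\beta\leq\alpha$. If $\beta>\alpha>\varphi$, then $\alpha>1+1/\alpha$, and both have order $T^{-\alpha/(\alpha+1)}$. If $\beta>\alpha=\varphi$, their ratio has order $\log T$.

\medskip
(ii) We first show that every estimator satisfies
\begin{equation}\label{eq:two}
{\cal R}(\overline\chi;\alpha',\alpha)+{\cal R}(\overline\chi;\alpha,\beta)\geq cT^{1-\alpha}.
\end{equation}
Embed $\RR^T$ in $\HH_F$ and in each $\HH_i$. Put $\theta^2=c_5T^{-\alpha-1}$ with $c_5=(a/36)\wedge b$.

Under $\PP_0$, let $\chi=0$ and $X_i=\eps_i=\theta W_i$, where the $W_i$ are independent $T\times T$ standard Gaussian matrices. Each $C_i$ has $T$ non-zero eigenvalues, all equal to $c_5T^{-\alpha}$. This model lies in ${\cal P}(\alpha',\alpha)$.

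Under $\PP_1$, let $\eps=0$, $F=6\theta\sqrt T\,I$ and ${\mathbf B}_i=W_i/(6\sqrt T)$, with independent $W_i\sim{\cal W}(T,T)$. This is a mixture of models in ${\cal P}(\alpha,\beta)$, and $X_i=\chi_i=\theta W_i$.

The law of $X$ under $\PP_1$ is its law under $\PP_0$ conditioned on $\max_i\nO{W_i}\leq6\sqrt T$. By \eqref{eq:DS}, this event has $\PP_0$-probability at least $1-Ne^{-8T}\geq1/2$ for large $T$. Therefore
\[
\E_0\nS{\overline\chi}^2+\E_1\nS{\overline\chi-X}^2\geq\tfrac12\E_1\left[\nS{\overline\chi}^2+\nS{\overline\chi-X}^2\right]\geq\tfrac14\E_1\nS{X}^2\geq\theta^2T^2/8,
\]
where the last step uses Lemma \ref{le:prior}. This proves \eqref{eq:two}.

If $N^{-\alpha/(\alpha+1)}\geq T^{1-\alpha}$, then \eqref{eq:adapt} follows from Theorem \ref{thm:minimax}. Otherwise $N^{-\alpha'/(\alpha'+1)}\leq T^{p(1-\alpha)}$ for a fixed $p>1$. Also,
\[
\frac{\alpha'}{\alpha'+1}>\frac\alpha{\alpha+1}>\alpha-1,\qquad\frac{\alpha'-1}{\alpha'+1-\alpha}>\alpha-1.
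\]
The first chain uses $\alpha<\varphi$, and the last inequality is equivalent to $(\alpha'-\alpha)(2-\alpha)>0$. By \eqref{eq:rate}, $r_{N,T}(\alpha',\alpha)=o(T^{1-\alpha})$ in this case, so \eqref{eq:two} gives \eqref{eq:adapt}.

The right side of \eqref{eq:adapt} has the order of $r_{N,T}(\alpha,\alpha)$, which $\widehat\chi$ attains by Theorem \ref{thm:upper}(i). The final assertion holds because both $\alpha/(\alpha+1)$ and $\alpha(\beta-1)/\beta$ exceed $\alpha-1$.
\end{proof}

\section{Proofs of technical lemmas}

The first two lemmas are dimension-free bounds in the spirit of \cite{KL17}. We prove them because our observations are dependent and have non-zero means.

\begin{lemma}\label{le:op}
Let Assumption \ref{ass2} hold, let $A=(A_i)$ be non-random bounded operators, and put $\Gamma_i=A_iC_iA_i^\ast$. With probability at least $1-2e^{-T}$,
\[
\nO{A\eps}^2\leq64\kappa\Big(T^{-1}\max_i\tr\Gamma_i+N^{-1}\max_i\nO{\Gamma_i}\Big).
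\]
\end{lemma}

\begin{proof}[\bf Proof]
For a unit vector $v\in\RR^T$, \eqref{eq:dep} shows that the covariance of $A\eps v$ is at most $\kappa(NT)^{-1}{\rm diag}(\Gamma_1,\ldots,\Gamma_N)$. Proposition \ref{prop:conc} with $x=3\sqrt T$ gives
\[
\Vert A\eps v\Vert\leq\big(\kappa T^{-1}\max_i\tr\Gamma_i\big)^{1/2}+4\big(\kappa N^{-1}\max_i\nO{\Gamma_i}\big)^{1/2}
\]
outside an event of probability at most $2e^{-9T/2}$. A union bound over a $1/4$-net with at most $9^T$ points completes the proof.
\end{proof}

\begin{lemma}\label{le:marg}
Let Assumptions \ref{ass1} and \ref{ass2} hold. There are $c_0$ and $M$, depending only on $\kappa$, such that for each $i$ and each integer $1\leq J\leq c_0T$ the following hold with probability at least $1-6e^{-c_0T}$.

(i) We have $\widehat g_{iJ}\geq g_{iJ}/4$ and $M^{-1}d_{iJ}\leq\widehat d_{iJ}\leq Md_{iJ}$.

(ii) Every unit vector $u$ orthogonal to the first $J-1$ eigenfunctions of $X_iX_i^\ast$ satisfies $\Vert G_i^{1/2}u\Vert^2\leq Md_{iJ}$.
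\end{lemma}

\begin{proof}[\bf Proof]
We drop the index $i$ from $G_i$, $g_{ij}$ and $\widehat g_{ij}$. Let $U$ be the projection onto the first $J$ eigenfunctions of $G$, and put $U^\perp=I-U$ and $\omega=\sum_{j>J}g_j$. For small $c_0$, each of the following has probability at least $1-2e^{-c_0T}$:
\begin{align}
&\tfrac12\Vert G^{1/2}u\Vert\leq\Vert X_i^\ast u\Vert\leq2\Vert G^{1/2}u\Vert\quad\mbox{for all $u$ in the range of }U,\label{eq:E1}\\
&\nO{U^\perp X_i}^2\leq M_2(g_J+\omega/T),\label{eq:E2}\\
&\omega/2\leq\nS{U^\perp X_i}^2\leq2\omega,\label{eq:E3}
\end{align}
where $M_2$ depends only on $\kappa$.

For \eqref{eq:E1}, note that $X_i^\ast u=0$ almost surely if $Gu=0$. If $\Vert G^{1/2}u\Vert=1$, then $X_i^\ast u$ has second moment one and covariance at most $(\kappa/T)I$. As $T\geq1/c_0$, we may assume that $T\geq256\kappa$. Proposition \ref{prop:conc} then shows that $\Vert X_i^\ast u\Vert\in[7/8,9/8]$ outside an event of probability at most $2e^{-T/(512\kappa)}$. Now apply \eqref{eq:net} in the norm $\Vert G^{1/2}\cdot\Vert$, with at most $9^J\leq9^{c_0T}$ net points. Inequality \eqref{eq:E2} follows from $\nO{U^\perp\chi_i}^2\leq g_J$, $C_i\preceq G$ and Lemma \ref{le:op} for a panel with one subject. Inequality \eqref{eq:E3} follows from Proposition \ref{prop:conc}, with second moment $\omega$ and $s^2=\kappa\omega/T$.

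We work on these three events. By the min-max principle,
\[
\tfrac12g_J^{1/2}\leq\widehat g_J^{1/2}\leq2g_J^{1/2}+\nO{U^\perp X_i}.
\]
Since $UX_i$ has rank at most $J$, \eqref{eq:E3} gives $\sum_{j>J}\widehat g_j\leq2\omega$. Conversely, if $c_0\leq1/(4M_2)$,
\[
\sum_{j>J}\widehat g_j\geq\sum_{j>J}s_j(U^\perp X_i)^2\geq\frac\omega2-JM_2\Big(g_J+\frac\omega T\Big)\geq\frac\omega4-4M_2J\,\widehat g_J.
\]
These inequalities prove (i). For $u$ as in (ii) we have $\Vert X_i^\ast u\Vert^2\leq\widehat g_J$. Hence
\[
\Vert G^{1/2}u\Vert\leq2\Vert X_i^\ast Uu\Vert+g_J^{1/2}\leq2\widehat g_J^{1/2}+2\nO{U^\perp X_i}+g_J^{1/2}\leq Md_{iJ}^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:svt}
Let $Y$ and $S$ be linear maps from $\RR^T$ to a Hilbert space with $\nO{Y-S}\leq\tau/2$. Then
\[
\nS{{\cal T}_\tau(Y)-S}^2\leq64\min_{K\geq0}\Big\{K\tau^2+\sum_{k>K}s_k(S)^2\Big\}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
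The argument is standard. Let $S'={\cal T}_{\tau/2}(S)$ have rank $r$. Then $s_{r+1}(Y)\leq\tau$, so ${\cal T}_\tau(Y)-S'$ has rank at most $2r$. Its operator norm is at most $\tau+\tau/2+\tau/2$. Therefore
\[
\nS{{\cal T}_\tau(Y)-S}^2\leq16r\tau^2+2\sum_{k>r}s_k(S)^2\leq64\sum_k\min\{\tau^2/4,s_k(S)^2\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:sum}
Put $h(x)=x^{(\alpha-1)/\alpha}$ if $\beta\leq\alpha$, and $h(x)=Tx$ if $\beta>\alpha$. Let
\[
\psi_J(x)=\min\left\{J^{1/(\alpha+1)}x^{\alpha/(\alpha+1)},\ h(x)\right\}.
\]
With $t_J$ as in \eqref{eq:tJ}, the sum of $\psi_J(t_J)$ over all dyadic $J$ is at most $Mr_{N,T}(\alpha,\beta)$.
\end{lemma}

\begin{proof}[\bf Proof]
The function $\psi_J$ is concave and vanishes at zero, so it is subadditive. We may thus treat the two terms of $t_J$ separately. Since $\alpha\beta>1$,
\[
\sum_J\psi_J(J^{-\beta}/N)\leq N^{-\alpha/(\alpha+1)}\sum_JJ^{(1-\alpha\beta)/(\alpha+1)}\leq MN^{-\alpha/(\alpha+1)}.
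\]
For $J\leq J_\ast$ we use $\psi_J(J^{1-\beta}/T)\leq T^{-\alpha/(\alpha+1)}J^{1-\alpha\beta/(\alpha+1)}$. These terms sum to at most $Mr_T$. For $J>J_\ast$ the terms $h(J^{1-\beta}/T)$ decrease geometrically, so their sum is at most $Mh(J_\ast^{1-\beta}/T)$. Both definitions of $J_\ast$ give
\[
h(J_\ast^{1-\beta}/T)=T^{-\alpha/(\alpha+1)}J_\ast^{1-\alpha\beta/(\alpha+1)}\leq2r_T.\qedhere
\]
\end{proof}

Call an array $D$ {\em $L$-compressible} if, for every integer $k\geq1$, some projection $P$ on $\RR^T$ of rank less than $k$ satisfies
\[
\max_{1\leq i\leq N}\nO{D_i(I-P)}^2\leq Lk^{-\alpha}.
\]
Under Assumptions \ref{ass1} and \ref{ass3}, the right singular vectors of $F$ show that $\chi$ is $a$-compressible. The difference of two $L$-compressible arrays is $2^{\alpha+2}L$-compressible: use the sum of the two subspaces belonging to $\lceil k/2\rceil$.

\begin{lemma}\label{le:w}
Let $\beta>\alpha$ and $\eta>0$. Every $L$-compressible array $D$ satisfies
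\[
w(D)\leq\eta\nS{D}^2+Mr_{N,T}(\alpha,\beta),
\]
where $M$ depends also on $L$ and $\eta$.
\end{lemma}

\begin{proof}[\bf Proof]
Fix an admissible family in \eqref{eq:w} and put $S_J=\Pi_J^{1/2}D$. Then $\sum_J\nS{S_J}^2\leq\nS{D}^2$. Since $\tr\Pi_{iJ}\leq J$, the projection $P$ belonging to $k$ gives
\[
\sum_{j\geq k}s_j(S_J)^2\leq\frac1N\sum_{i=1}^N\nS{\Pi_{iJ}^{1/2}D_i(I-P)}^2\leq JLk^{-\alpha}.
\]
By the Cauchy--Schwarz inequality, $\sum_{k\leq j<2k}s_j(S_J)\leq(JL)^{1/2}k^{(1-\alpha)/2}$. Sum this over $k=K,2K,4K,\ldots$ and use $\alpha>1$. For every integer $K\geq1$ we obtain
\begin{align*}
\tau_J\Vert S_J\Vert_\ast&\leq\tau_J(K-1)^{1/2}\nS{S_J}+M\tau_JJ^{1/2}K^{(1-\alpha)/2}\\
&\leq\eta\nS{S_J}^2+\frac{(K-1)\tau_J^2}{4\eta}+M\tau_JJ^{1/2}K^{(1-\alpha)/2}.
\end{align*}
With $K=\lceil(J/\tau_J^2)^{1/(\alpha+1)}\rceil$, the last two terms are at most $MJ^{1/(\alpha+1)}\tau_J^{2\alpha/(\alpha+1)}$. As $S_J$ has rank at most $T$, we also have $\tau_J\Vert S_J\Vert_\ast\leq\eta\nS{S_J}^2+T\tau_J^2/(4\eta)$. Thus $\tau_J\Vert S_J\Vert_\ast\leq\eta\nS{S_J}^2+M\psi_J(t_J)$. Sum over $J$ and apply Lemma \ref{le:sum}.
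\end{proof}

\begin{lemma}\label{le:proj}
Let $\chi$ be $a$-compressible and let each $Y_i$ have range in ${\mathscr V}_i$. Let $Y'$ be the array produced from $Y$ by Steps B and C. Then $Y'$ is $(12\cdot8^\alpha a)$-compressible, and $\nS{Y'-\chi}^2\leq20\nS{Y-\chi}^2$.
\end{lemma}

\begin{proof}[\bf Proof]
We first give a feasible point of \eqref{eq:sdp}. Take $Q_k=I-P$, where $P$ is the projection belonging to $k$ for $\chi$. Let $Z_i$ be the compression of $2(Y_i-\chi_i)(Y_i-\chi_i)^\ast$ to ${\mathscr V}_i$. For $u\in{\mathscr V}_i$,
\[
\Vert Q_kY_i^\ast u\Vert^2\leq2ak^{-\alpha}\Vert u\Vert^2+2\Vert(Y_i-\chi_i)^\ast u\Vert^2,
\]
so this point is feasible. A minimiser exists by compactness. From now on $(Q_k,Z_i)$ denotes that minimiser, so that
\begin{equation}\label{eq:trZ}
N^{-1}\sum_i\tr Z_i\leq2\nS{Y-\chi}^2.
\end{equation}

The matrix $Q_k$ has at most $2(k-1)$ eigenvalues below $1/2$. Hence the $P_k$ are nested, $P_1=0$, and $P_k$ has rank less than $4k$. Moreover, $I-P_k\preceq2Q_k$, which gives
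\begin{equation}\label{eq:key}
Y_i(I-P_k)Y_i^\ast\preceq4ak^{-\alpha}I+2Z_i,\qquad k\in{\cal D}.
\end{equation}

By \eqref{eq:key}, the $k$-th term in \eqref{eq:round} has squared operator norm at most $6ak^{-\alpha}$. The terms act on mutually orthogonal subspaces of $\RR^T$. For $k'\in{\cal D}$ it follows that
\[
\nO{Y_i'(I-P_{k'})}^2\leq6a\sum_{k\in{\cal D},\,k\geq k'}k^{-\alpha}\leq12a(k')^{-\alpha}.
\]
For an integer $k$ with $4\leq k\leq T$, use the dyadic $k'\in(k/8,k/4]$. For $k<4$ use $k'=1$, and for $k>T$ use the identity as the projection. This proves compressibility.

For the error bound, note that
\[
Y_i-Y_i'=\sum_{k\in{\cal D}}{\bf 1}\{Z_i\geq ak^{-\alpha}\}\,Y_i(P_{2k}-P_k).
\]
Let $u\in{\mathscr V}_i$ be a unit eigenvector of $Z_i$ with eigenvalue $z$. If no $k\in{\cal D}$ has $ak^{-\alpha}\leq z$, then $(Y_i-Y_i')^\ast u=0$. Otherwise let $k$ be the smallest such index. Then $(Y_i-Y_i')^\ast u=(I-P_k)Y_i^\ast u$, whose squared norm is at most $6z$ by \eqref{eq:key}. Summing over an eigenbasis gives $\nS{Y_i-Y_i'}^2\leq6\tr Z_i$. By \eqref{eq:trZ}, $\nS{Y-Y'}^2\leq12\nS{Y-\chi}^2$. The triangle inequality and $(1+\sqrt{12})^2<20$ finish the proof.
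\end{proof}

Let ${\cal W}(J,K)$ be the law of a $J\times K$ matrix with independent standard normal entries, conditioned to have operator norm at most $6(J\vee K)^{1/2}$. The next lemma bounds a posterior mean by mutual information, an argument used by \cite{RZ16}.

\begin{lemma}\label{le:prior}
If $W\sim{\cal W}(J,K)$, then $\E\nS{W}^2\geq JK/2$. Let $\Xi$ be an independent standard Gaussian matrix, let $0<\theta^2\leq\sigma^2/2$, and put $Y=\theta W+\sigma\Xi$. Every estimator of $\theta W$ based on $Y$ has mean squared Hilbert--Schmidt error at least $\theta^2JK/4$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $W_0$ be the unconditioned matrix and $\Omega$ the operator-norm ball defining ${\cal W}(J,K)$. By \eqref{eq:DS}, $\PP(W_0\notin\Omega)\leq e^{-8}$. Since $\E\nS{W_0}^4\leq3(JK)^2$, we obtain $\E\nS{W}^2\geq JK(1-\sqrt3e^{-4})\geq JK/2$.

For every matrix $H$, Anderson's inequality gives
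\[
\E\exp\langle H,W\rangle_{\rm S}=e^{\nS{H}^2/2}\,\frac{\PP(W_0+H\in\Omega)}{\PP(W_0\in\Omega)}\leq e^{\nS{H}^2/2}.
\]
Let $\overline W=\E[W\mid Y]$, and let ${\sf K}(Y)$ be the Kullback--Leibler divergence of the posterior from the prior. By \eqref{eq:DV}, $\langle H,\overline W\rangle_{\rm S}\leq{\sf K}(Y)+\nS{H}^2/2$ for every $H$. Taking $H=\overline W$ gives $\nS{\overline W}^2\leq2{\sf K}(Y)$.

The mean of ${\sf K}(Y)$ is the mutual information of $W$ and $Y$. It is at most the mean divergence of the conditional law of $Y$ given $W$ from the law of $\sigma\Xi$, which equals $\theta^2\E\nS{W}^2/(2\sigma^2)$. Hence $\E\nS{\overline W}^2\leq\E\nS{W}^2/2$. The Bayes risk is therefore $\theta^2(\E\nS{W}^2-\E\nS{\overline W}^2)\geq\theta^2JK/4$.
\end{proof}

\section{Gaussian concentration and related inequalities}

This appendix states the classical results used above. The first combines Gaussian concentration for Lipschitz functions with the Gaussian Poincar\'e inequality \citep[Theorems 5.6 and 3.20]{BLM13}. It extends to Hilbert spaces by finite-dimensional approximation.

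\begin{prop}\label{prop:conc}
Let $Y$ be a Gaussian element of a separable Hilbert space, with arbitrary mean and with a covariance operator of norm at most $s^2$. For every $x>0$,
\[
\PP\left(\left|\Vert Y\Vert-(\E\Vert Y\Vert^2)^{1/2}\right|>s(1+x)\right)\leq2e^{-x^2/2}.
\]
\end{prop}

Let $W_0$ be a $J\times K$ matrix with independent standard normal entries. By Theorem II.13 of \cite{DS01},
\begin{equation}\label{eq:DS}
\PP\big(\nO{W_0}>\sqrt J+\sqrt K+x\big)\leq e^{-x^2/2},\qquad x>0.
\end{equation}
The inequality of \cite{A55} states that $\PP(W_0+H\in\Omega)\leq\PP(W_0\in\Omega)$ for every fixed $H$ and every convex set $\Omega$ that is symmetric about zero. For probability measures $\pi'$ and $\pi$ and a bounded measurable function $f$, the variational formula for entropy \citep[Chapter 4]{BLM13} gives
\begin{equation}\label{eq:DV}
\int f\,d\pi'\leq{\rm KL}(\pi'\Vert\pi)+\log\int e^f\,d\pi.
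\end{equation}

The unit sphere of a $d$-dimensional Euclidean space has a $1/4$-net with at most $9^d$ points. The norm of a linear map $S$ is at most $4/3$ times its maximum over such a net \citep[Chapter 4]{V18}. Consequently, if $7\mu/8\leq\Vert Sv\Vert\leq9\mu/8$ on the net, then
\begin{equation}\label{eq:net}
\mu/2\leq\Vert Sv\Vert\leq3\mu/2\qquad\mbox{for all unit vectors }v.
\end{equation}

Finally, let $S$ and $S'$ be finite-rank operators between the same Hilbert spaces. Weyl's inequality states that $s_{j+k-1}(S+S')\leq s_j(S)+s_k(S')$. The inequality of \cite{M60} states that $\nS{S-S'}^2\geq\sum_k\{s_k(S)-s_k(S')\}^2$.

\end{document}
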